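# Neural Collapse Beyond Unconstrained Features: A Sharp Lower Bound for Renormalization on the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Papyan, and Donoho derive Neural Collapse (NC) under mean squared error (MSE) loss by keeping the classifier least-squares optimal and continually whitening the features. Their features are unconstrained, which amounts to training through the identity kernel. We determine how much of their conclusion survives for other kernels, and whether a different renormalization would help. There are three main results. (I) For a broad class of renormalization rules, we prove a lower bound that trades the distortion of the classifier against the disparity of collapse rates. For generic kernels and initializations, no rule that keeps the classifier in the span of the class-means yields both an equiangular classifier and equal rates. (II) The bound is attained. Continual whitening drives the squared signal-to-noise singular values, up to scale, to the smallest eigenvalues of a compressed within-class kernel. (III) Consequently, whitening gives a Simplex Equiangular Tight Frame (ETF) from almost every initialization if the smallest within-class kernel eigenvalue has multiplicity at least the feature dimension, and from almost none otherwise. On Gaussian mixtures, we find the exact law of the terminal distortion.

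## 1 Introduction

Late in training, the last-layer features of a classification network concentrate at their class-means, and both the means and the classifier approach a Simplex ETF. Papyan, Han, and Donoho (2020) named this **Neural Collapse**. Han, Papyan, and Donoho (2022), henceforth HPD, gave a dynamical explanation in which the features are free variables. In a network, examples share weights, so a gradient step on one example moves the others. We ask how far HPD's explanation extends to that setting.

### 1.1 Neural Collapse on the central path

There are $C\ge3$ classes with $N$ examples each. Put $n=CN$ and $K=C-1$, and let the feature dimension $P$ satisfy $K\le P\le n-C$. The globally centered features form $H\in\mathbb R^{P\times n}$, with class-means $\bar M\in\mathbb R^{P\times C}$, within-class covariance $\Sigma_W$, and total covariance $\Sigma_T=HH^\top/n$. We call $H$ *regular* if $\Sigma_W\succ0$ and $\operatorname{rank}\bar M=K$.

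Let $\bar Y$ be the centered one-hot targets. On the *central path*, the classifier and loss are
$$W_{\rm LS}=C^{-1}\bar M^\top\Sigma_T^{-1},\qquad \mathcal L_{\rm LS}(H)=\frac1{2n}\|W_{\rm LS}H-\bar Y\|_F^2 .$$
Let $\omega_1\le\dots\le\omega_K$ be the nonzero singular values of the signal-to-noise (SNR) matrix $\Sigma_W^{-1/2}\bar M$. HPD's Theorem 3 concludes that, under continual whitening, $\omega_1\to\infty$ and $\omega_K/\omega_1\to1$. A centered family of $C$ vectors is a Simplex ETF exactly when it has $K$ equal nonzero singular values (HPD, Lemma 7). So the whitened means and the classifier both approach an ETF.

### 1.2 Training through a kernel

Suppose $H=U\Phi$, where $U$ is trained and $\Phi$ holds fixed, centered representations of the inputs. A gradient step on $U$ moves $H$ along $-\nabla\mathcal L_{\rm LS}(H)\Theta$, where $\Theta=\Phi^\top\Phi$. The same equation describes wide networks in the neural tangent kernel regime (Galashov et al., 2025). Throughout, a *kernel* is a positive-definite operator $\Theta$ on $\mathbf 1_n^\perp$.

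Invertible changes of feature coordinates preserve the loss. Interleaving them with gradient steps gives, in continuous time,
$$\dot H=-\nabla\mathcal L_{\rm LS}(H)\,\Theta+A_tH. \tag{1}$$
A *trajectory* is a curve of regular matrices that solves (1) on $[0,\infty)$ for some continuous $A_t\in\mathbb R^{P\times P}$. It *starts from* $H_0$ if its initial value is an invertible matrix times $H_0$. The *renormalization rule* $A_t$ may depend on the kernel and on the whole history.

*Continual whitening* starts at $\Sigma_W^{-1/2}H_0$ and uses the symmetric $A_t$ that maintains $\Sigma_W=I$. For $\Theta=I$, it is the flow defined by HPD's equation 5 and Proposition 4.

### 1.3 Contributions

- We prove a *lower bound* for renormalization rules in terms of eigenvalue ratios of the kernel. (Theorem 1)
- We find the *exact asymptotics* of continual whitening for every kernel and width, and show that it attains the bound. (Section 3.1)
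- When the kernel does not couple class-means to within-class deviations, we attain the *entire trade-off curve*. (Section 3.2)
- We give a *necessary and sufficient condition* for HPD's conclusion, a sharp width threshold, and explicit counterexamples. (Sections 3.3–3.4)

## 2 The active kernel and two measures of distortion

Let $\mathcal W\subset\mathbb R^n$ consist of the vectors that sum to zero on every class. The *within-class kernel* $\Theta_W$ is the compression of $\Theta$ to $\mathcal W$, with eigenvalues $\gamma_1\le\dots\le\gamma_{n-C}$. We call $\Theta$ *decoupled* if $\Theta\mathcal W=\mathcal W$. This says that the class-means of $\Phi$ are orthogonal to its within-class deviations.

**Definition 1 (Idle Space and Active Kernel).** The *idle space* of a regular $H$ is $\mathcal I=\{H^\top u:\bar M^\top u=0\}$, a subspace of $\mathcal W$ of dimension $p=P-K$. The *active kernel* $\Gamma$ is the compression of $\Theta$ to $\mathcal W\cap\mathcal I^\perp$. Its eigenvalues are $\theta_1\le\dots\le\theta_m$, where $m=n-1-P$. Set
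$$\kappa_*(\mathcal I)=\min_{1\le i\le m-K+1}\frac{\theta_{i+K-1}}{\theta_i}.$$

Thus $\kappa_*>1$ unless $\Gamma$ has an eigenvalue of multiplicity at least $K$.

**Definition 2 (Distortion and Rate Disparity).** A trajectory is *collapsing* if $\omega_1\to\infty$, or equivalently $\mathcal L_{\rm LS}\to0$. For such a trajectory, define
$$\kappa=\limsup_{t\to\infty}\frac{s_1(W_{\rm LS})^2}{s_K(W_{\rm LS})^2},\qquad \rho=\limsup_{t\to\infty}\frac{\log\omega_K}{\log\omega_1},$$
where $s_j$ denotes the $j$-th largest singular value.

Both numbers are at least one. The classifier approaches an ETF, up to scale, exactly when $\kappa=1$. The condition $\rho=1$ is much weaker than $\omega_K/\omega_1\to1$: if it fails, the whitened simplex becomes arbitrarily flat. HPD's conclusion implies $\kappa=\rho=1$.

## 3 Sharp limits on the central path

Call a trajectory *aligned* if the rows of $W_{\rm LS}$ always lie in the span of the class-means. Call it *well-conditioned* if the condition number of $\Sigma_T$ stays bounded.

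**Theorem 1 (Lower Bound for Renormalization; Proof in Appendix B).** *Consider a collapsing trajectory that is aligned or well-conditioned. Its idle space converges to a limit $\mathcal I_\infty$, and is constant if the trajectory is aligned. Let $\kappa_*=\kappa_*(\mathcal I_\infty)$.*

1. *For every kernel,*
$$\rho\ge\min\{2,\ \kappa_*/\kappa\}.$$
*In particular, $\rho=1$ forces $\kappa\ge\kappa_*$.*
2. *If the kernel is decoupled and the trajectory is aligned, then $\kappa\rho\ge\kappa_*$. Outside a null set of initializations that does not depend on the rule,*
$$\kappa\,\rho\ \ge\ \theta_K/\theta_1 .$$

So when $\kappa_*>1$, an equiangular classifier and an equiangular SNR matrix exclude each other. We comment on the assumptions.

**(A1) Alignment.** This is automatic when $P=C-1$. It also holds for every normalization that is computed from $(\bar M,\Sigma_W)$ and removes the dependence on feature coordinates (Lemma 2). Whitening by $\Sigma_W$ and by $\Sigma_T$ are examples.

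**(A2) Conditioning.** This alternative covers training without renormalization, where $\nabla\mathcal L_{\rm LS}(H)H^\top=0$ implies that $H\Theta^{-1}H^\top$ is conserved. Weight decay on $U$ only rescales that matrix, so it is covered too.

**(A3) Fixed kernel.** Part 1 holds, with the same proof, for an evolving kernel $\Theta_t=\Theta+O(\mathcal L_{\rm LS}^{1/2})$.

The mechanism is as follows. Within-class noise, measured relative to the class-means, is a $K\times m$ matrix $Q$ with singular values $\sqrt C/\omega_j$. Near collapse it obeys $\dot Q\approx-BQ\Gamma$, where $B$ is the Gram matrix of the classifier. Renormalization controls $B$. Keeping $K$ singular values of $Q$ comparable requires $B$ to compensate for $K$ eigenvalues of $\Gamma$.

### 3.1 Asymptotics of continual whitening

**Theorem 2 (Whitening Selects the Bottom of the Spectrum; Proof in Appendix C).** *For every kernel and every regular $H_0$, continual whitening defines an aligned, collapsing trajectory. There are indices $i_1<\dots<i_K$ such that*
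$$\lim_{t\to\infty}\frac{\omega_j(t)^2}{t}=\frac{2\theta_{i_j}}n,\qquad j=1,\dots,K. \tag{2}$$
*Hence $\rho=1$ and $\kappa=\lim\omega_K^2/\omega_1^2=\theta_{i_K}/\theta_{i_1}$. For almost every $H_0$, the indices are $i_j=j$. For each idle space, every index set occurs for some $H_0$.*

Therefore, for every kernel and idle space, $\kappa_*$ is exactly the least distortion of an aligned trajectory with $\rho=1$. The generic limit (2) depends on the kernel only through its within-class part.

The growth in (2) is $t^{1/2}$, whereas HPD state $t^{1/4}$. Their formula solves a variant of their flow that uses an orthogonal projection. Appendix F explains the difference and shows that this variant also fails for generic kernels.

### 3.2 The trade-off curve

**Theorem 3 (Attaining the Bound; Proof in Appendix D).** *Let the kernel be decoupled. For almost every $H_0$ and every $\beta\in[0,1]$, some aligned, collapsing trajectory from $H_0$ has*
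$$\kappa=(\theta_K/\theta_1)^{\beta},\qquad \rho=(\theta_K/\theta_1)^{1-\beta}.$$

Continual whitening lies at the endpoint $\beta=1$. For these kernels and initializations, no aligned rule achieves a smaller product $\kappa\rho$ than HPD's, even if it knows the kernel.

### 3.3 Kernels that admit a Simplex ETF

**Corollary 1 (Exact Criterion; Proof in Appendix E).**

1. *If $\gamma_1=\gamma_P$, continual whitening yields a Simplex ETF from almost every initialization. If $\gamma_1<\gamma_P$, it does so from almost none.*
2. *If every eigenvalue of $\Theta_W$ has multiplicity less than $P$, then for almost every initialization no aligned, collapsing trajectory has $\kappa=\rho=1$.*
3. *If $\Theta_W$ has simple spectrum and $P\le2C-4$, no trajectory covered by Theorem 1 has $\kappa=\rho=1$, whatever its initialization. This threshold is sharp: if $P\ge2C-3$, every kernel has an initialization from which continual whitening yields a Simplex ETF.*

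Unconstrained features satisfy $\gamma_1=\gamma_P$ because their entire spectrum is degenerate. Arbitrarily small perturbations of the kernel destroy this equality.

### 3.4 Examples

The failure does not require any asymmetry between classes.

**Corollary 2 (Every Aspect Ratio Occurs; Proof in Appendix E).** *Let $P=C-1$, $N\ge C$, and $0<a_1\le\dots\le a_K\le1$. There is a kernel, invariant under permutations of the classes, for which the following holds from almost every initialization. Continual whitening gives $\omega_j^2\sim2a_jt/n$, and every collapsing trajectory has $\kappa\rho\ge a_K/a_1$.*

For random data, the distortion is a spectral-edge statistic.

**Corollary 3 (Gaussian Mixtures; Proof in Appendix E).** *Obtain $\Phi$ by centering independent samples from $\mathcal N(z_c,I_d)$, with arbitrary class centers $z_c$ and $d\ge n-1$. Let $H_0=U_0\Phi$, where $U_0$ has a density and is independent of $\Phi$. Put $\nu=d-p$. Under continual whitening, $\kappa$ has the law of $\lambda_K/\lambda_1$, where $\lambda_1\le\dots\le\lambda_m$ are the eigenvalues of a standard real $m\times m$ Wishart matrix with $\nu$ degrees of freedom. As $m\to\infty$ with $C$ fixed:*

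1. *If $\limsup m/\nu<1$, then*
$$(\sqrt\nu-\sqrt m)^{2/3}(m\nu)^{1/6}(\kappa-1)\Rightarrow y_1-y_K,$$
*where $y_1>y_2>\cdots$ is the $\beta=1$ Airy point process.*
2. *If $d-n$ is fixed, $\kappa$ converges in law to a variable that is almost surely greater than one.*

With proportional overparameterization, the terminal error is thus of order $m^{-2/3}$. At the interpolation threshold it does not vanish, however well separated the classes are.

## 4 Related Works

The central path, the SNR matrix, and continual whitening come from HPD, who use the unconstrained features model of Mixon et al. (2020). Tirer et al. (2023) remove the renormalization within that model and prove that within-class variability decreases.

The closest kernel result is that of Seleznova et al. (2023). They prove NC for joint training with a block-structured kernel, assuming centered features and a vanishing conserved quantity. Their kernels have $\Theta_W\propto I$, the most degenerate case of Corollary 1. Galashov et al. (2025) prove that training with a closed-form last layer reaches a global minimizer in the kernel regime, and Dus (2026) studies such training on the Grassmannian. Those results concern optimality of the loss, whereas ours concern the limiting geometry. Yang et al. (2026) solve an unrenormalized flow with a ridge readout under a symmetry that diagonalizes all kernels simultaneously, and find a data-dependent limit. We know of no earlier lower bound over renormalization rules.

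Several tools are borrowed. The choice of times in Appendix B adapts Pólya peaks from function theory (Edrei, 1965). The limiting landscape in Appendix C is that of low-rank approximation (cf. Baldi and Hornik, 1989), and the saddle-avoidance argument follows Lee et al. (2019). The compression used for the width threshold is classical (Fan and Pall, 1957; Choi et al., 2006).

## 5 Conclusion

HPD's conclusion extends, for almost every initialization, exactly to kernels whose smallest within-class eigenvalue has multiplicity at least $P$. Under continual whitening, variability collapse survives for every kernel. Equiangularity generically does not, and no other aligned rule restores it for both the classifier and the SNR matrix.

Our bounds concern $t\to\infty$, and they can be numerically small, as Corollary 3 shows. We do not treat trajectories that are neither aligned nor well-conditioned. For kernels that are not decoupled, we have proved sharpness only at $\rho=1$.

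# Appendix

## A Reduction of the dynamics

Let $E\in\mathbb R^{C\times K}$ have orthonormal columns spanning $\mathbf 1_C^\perp$. Put $E_B=N^{-1/2}E\otimes\mathbf 1_N$, and let the columns of $E_W$ be an orthonormal basis of $\mathcal W$. In this basis, write
$$X=[M,Z]=n^{-1/2}H[E_B,E_W],\qquad \Theta=\begin{bmatrix}\Theta_B&\Theta_{BW}\\ \Theta_{BW}^\top&\Theta_W\end{bmatrix}.$$
Then $M=C^{-1/2}\bar ME$, $ZZ^\top=\Sigma_W$, and $W_{\rm LS}=C^{-1/2}E\widehat W$ with $\widehat W=M^\top(XX^\top)^{-1}$. In the appendices, time is measured in units of $nC$. Equation (1) becomes
$$\dot X=\widehat W^\top\big([I,0]-\widehat WX\big)\Theta+A_tX. \tag{3}$$

Let the rows of $J$ be an orthonormal basis of $\mathcal I$, and let $\Pi=I-J^\top J$. If $u^\top M=0$, then $u^\top Z\Pi=0$. Hence there is a unique $Q$ with
$$Z\Pi=MQ.$$
It satisfies $Q=Q\Pi$ and has rank $P-p=K$. Put $G=QQ^\top$. The rows of $[I,Q]$ and $[0,J]$ form a basis of the row space of $X$. So there is an invertible matrix $\binom{V}{V_0}$ with
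$$VX=[I,Q],\qquad V_0X=[0,J]. \tag{4}$$
In these feature coordinates, the means are $\binom I0$ and the within-class covariance is $\operatorname{diag}(G,I)$. It follows that
$$\widehat W=(I+G)^{-1}V,\qquad M^\top\Sigma_W^{-1}M=G^{-1},\qquad \omega_j=\frac{\sqrt C}{s_j(Q)}, \tag{5}$$
and $\mathcal L_{\rm LS}=\frac1{2C}\operatorname{tr}\big(G(I+G)^{-1}\big)$. Since $\ker V_0=\operatorname{range}M$, alignment is equivalent to $V_0V^\top=0$.

With a locally smooth choice of $J$, the triple $(\mathcal I,Q,\binom V{V_0})$ gives smooth coordinates on the regular matrices. By Fubini's theorem, "almost every $H_0$" can be checked on $(\mathcal I,Q)$.

**Lemma 1 (Reduced Equations).** *Let $\mathsf N=\binom{-Q}{\Pi}$ and $\Psi=\mathsf N^\top\Theta\mathsf N$. A $C^1$ curve of regular matrices is a trajectory if and only if*
$$\dot Q-Q\dot\Pi=-VV^\top(I+G)^{-2}Q\Psi,\qquad J\dot\Pi=V_0V^\top(I+G)^{-2}Q\Psi. \tag{6}$$
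*Moreover, $\|\dot\Pi\|=\|J\dot\Pi\|$ in operator norm. In particular, $\mathcal I$ is constant on aligned trajectories.*

*Proof.* By (4) and (5),
$$[I,0]-\widehat WX=(I+G)^{-1}[G,-Q]=-(I+G)^{-1}Q\mathsf N^\top.$$
The columns of $\mathsf N$ span $\ker X$, so a matrix has the form $AX$ exactly when it annihilates $\mathsf N$. Thus (3) holds for some $A_t$ if and only if
$$\dot X\mathsf N=-V^\top(I+G)^{-2}Q\Psi.$$
Such an $A_t$ is continuous because $X$ has full row rank. Differentiating $X\mathsf N=0$ gives $\dot X\mathsf N=M\dot Q-Z\dot\Pi$. Multiplying by $\binom V{V_0}$ yields (6).

Differentiating $\Pi^2=\Pi$ shows that the symmetric matrix $\dot\Pi$ is off-diagonal with respect to $\mathcal I\oplus\mathcal I^\perp$. This gives the norm identity. ∎

**Lemma 2 (Normalizations Are Aligned).** *Let $\mathsf T(H)$ be an invertible matrix that depends only on $(\bar M,\Sigma_W)$. Suppose that, for every invertible $F$, the normalized features $\mathsf T(FH)FH$ and $\mathsf T(H)H$ differ by an orthogonal matrix. Then $\mathsf T(H)H$ is aligned.*

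*Proof.* Let $F$ equal $I$ on $\operatorname{range}M$ and $-I$ on $\ker V$. In the coordinates (4), $F=\operatorname{diag}(I,-I)$, so $FH$ and $H$ have the same $(\bar M,\Sigma_W)$. Hence $\mathsf TF\mathsf T^{-1}$ is orthogonal, and its two eigenspaces are perpendicular. These are the span of the class-means and the null space of the classifier for $\mathsf TH$. ∎

## B Proof of Theorem 1

Write $r=\|Q\|_F$, so that $r\to0$ and $\omega_1\asymp1/r$. Implicit constants may depend on the trajectory but not on time.

### B.1 Approximate linearization

Change time by $d\tau=\lambda_{\min}(VV^\top)\,dt$, and put $B=VV^\top/\lambda_{\min}(VV^\top)\succeq I$. Primes denote $\tau$-derivatives. By (5), $\limsup\|B\|=\kappa$.

In the aligned case $\Pi'=0$. In the well-conditioned case, the identity
$$\tbinom V{V_0}\Sigma_T\tbinom V{V_0}^\top=\operatorname{diag}(I+G,I)$$
bounds the condition number of $\binom V{V_0}$. Then $\kappa<\infty$, and (6) gives $\Pi'=O(r)$.

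If $\kappa=\infty$, the trajectory is aligned and there is nothing left to prove. Otherwise fix $k>\kappa$, so that eventually $I\preceq B\preceq kI$. Since $\Psi=\Pi\Theta_W\Pi+O(r)$ and $Q\Pi'Q^\top=0$, equation (6) gives
$$\tfrac12(r^2)'=-\operatorname{tr}(BQ\Theta_WQ^\top)+O(r^3).$$
Place $\tau=0$ late enough that, from then on, $B\preceq kI$, $r\le1$, and
$$-c_2\le(\log r)'\le-c_1<0. \tag{7}$$
As $r\to0$, the lower bound shows that $\tau$ ranges over all of $[0,\infty)$. The upper bound gives $\int_\tau^\infty r=O(r(\tau))$. Hence $\Pi$ converges, and $\Pi-\Pi_\infty=O(r)$.

Let $e_1,\dots,e_m$ be an ordered orthonormal eigenbasis of the active kernel of $\mathcal I_\infty$, and put $q_j=Qe_j$. We obtain
$$q_j'=-\theta_jBq_j+O(r^2),\qquad Q(I-\Pi_\infty)=O(r^2). \tag{8}$$

### B.2 Peak times

Let $\lambda=\liminf_{\tau\to\infty}\tau^{-1}\log(1/r(\tau))$, which lies in $[c_1,c_2]$. We claim that for each $\delta>0$ there are arbitrarily large $\tau$ with
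$$r(s)\le r(\tau)\,e^{-\lambda(s-\tau)+\delta|s-\tau|}\qquad\text{for all }s\ge0. \tag{9}$$

Put $h(s)=\log r(s)+\lambda s$, so that $\limsup h(s)/s=0$. Choose $s_l\to\infty$ with $h(s_l)/s_l\to0$. The function $h(s)-\delta|s-s_l|$ tends to $-\infty$, so it has a maximizer $\tau_l\ge0$. The triangle inequality gives $h(s)\le h(\tau_l)+\delta|s-\tau_l|$, which is (9). If $\tau_l$ had a bounded subsequence, then $h(s_l)\le O(1)-\delta s_l$ along it, a contradiction.

### B.3 Part 1

Since $\rho\ge1$ and $k>\kappa$ is arbitrary, it suffices to show $\rho\ge a$ whenever $1<a<2$ and $ka<\kappa_*$. Choose $\delta\in(0,\lambda)$ so small that the endpoints of
$$\big[(\lambda-\delta)/k,\ a(\lambda+\delta)\big]$$
have ratio less than $\kappa_*$. This interval contains at most $K-1$ of the $\theta_j$, counted with multiplicity. We bound the other columns at a time $\tau$ satisfying (9).

*Fast columns.* Let $\theta_j>a(\lambda+\delta)$. Integrating $\|q_j\|'\le-\theta_j\|q_j\|+O(r^2)$ gives
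$$\|q_j(\tau)\|\lesssim e^{-\theta_j\tau}+\int_0^\tau e^{-\theta_j(\tau-s)}r(s)^2\,ds.$$
For $s\le\tau$, (9) gives $r(s)^2\le r(s)^a\le r(\tau)^ae^{a(\lambda+\delta)(\tau-s)}$, so the integral is $O(r(\tau)^a)$. Taking $s=0$ in (9) gives the same bound for $e^{-\theta_j\tau}$.

*Slow columns.* Let $k\theta_j<\lambda-\delta$. By (9), $e^{k\theta_js}\|q_j(s)\|\to0$. Integrating $\|q_j\|'\ge-k\theta_j\|q_j\|-O(r^2)$ over $[\tau,\infty)$ gives
$$\|q_j(\tau)\|\lesssim\int_\tau^\infty e^{k\theta_j(s-\tau)}r(s)^2\,ds\lesssim r(\tau)^2.$$

With (8), these bounds place $Q(\tau)$ within $O(r^a)$ of a matrix of rank at most $K-1$. Thus $s_K(Q)=O(r^a)$, and $\omega_K\gtrsim\omega_1^a$ at arbitrarily large times. Hence $\rho\ge a$.

### B.4 Part 2

Now $\Pi$ is constant and $\Theta_{BW}=0$, so $\Psi=\Gamma+Q^\top\Theta_BQ$. At all times,
$$q_j'=-B(I+G)^{-2}(\theta_jI+G\Theta_B)\,q_j.$$
Each $q_j$ is therefore always zero or never zero. For $\tau\ge0$, the coefficient is $-\theta_jB+O(r^2)$, and $r^2$ is integrable by (7). Every nonzero column thus satisfies
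$$e^{-k\theta_j\tau}\lesssim\|q_j\|\lesssim e^{-\theta_j\tau}.$$

Let $i$ index the first nonzero column. Since $Q$ has rank $K$, we have $i+K-1\le m$. Column $i$ gives $s_1(Q)\gtrsim e^{-k\theta_i\tau}$. Approximating $Q$ by its columns $i,\dots,i+K-2$ gives $s_K(Q)\lesssim e^{-\theta_{i+K-1}\tau}$. Letting $k\downarrow\kappa$, we conclude that
$$\kappa\rho\ge\theta_{i+K-1}/\theta_i\ge\kappa_*.$$
We may take $i=1$ unless the initial $Q$ vanishes on the bottom eigenspace of $\Gamma$. That is a null set of initializations, independent of the rule. ∎

## C Proof of Theorem 2

### C.1 Order of growth

When $ZZ^\top=I$, we have $\widehat W=(I+M^\top M)^{-1}M^\top$, so the features are aligned. Also $VV^\top=VZZ^\top V^\top=G$. Identify the fixed space $\mathcal W\cap\mathcal I^\perp$ with $\mathbb R^m$. While the solution stays regular, (6) reads
$$\dot Q=-G(I+G)^{-2}Q\,\Psi(Q). \tag{10}$$
Here $\Psi$ is polynomial, $\Psi(0)=\Gamma$, and $\Psi\succeq\lambda_{\min}(\Theta)I$. Differentiating,
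$$\begin{aligned}
\tfrac d{dt}\operatorname{tr}G&=-2\operatorname{tr}\big(G(I+G)^{-2}Q\Psi Q^\top\big),\\
\tfrac d{dt}\operatorname{tr}G^{-1}&=2\operatorname{tr}\big(G^{-1}(I+G)^{-2}Q\Psi Q^\top\big).
\end{aligned}$$
The first derivative is nonpositive, so $Q$ and $\Psi$ are bounded. Then $Q\Psi Q^\top$ lies between two positive multiples of $G$. The first derivative is therefore at most $-c(\operatorname{tr}G)^2$, and the second is bounded above. Consequently,
$$\frac{c_3}{1+t}I\preceq G\preceq\frac{c_4}{1+t}I. \tag{11}$$
Since $M^\top M=G^{-1}$ and $ZZ^\top=I$, the solution stays in a compact set of regular matrices on bounded time intervals. It is thus global, and it is collapsing.

### C.2 Convergence after rescaling

Fix any $\varepsilon_0>0$. Put $\varepsilon=(\varepsilon_0^{-2}+2t)^{-1/2}$, $S=Q/\varepsilon$, and $ds=\varepsilon^2dt$. In time $s$, equation (10) becomes the analytic autonomous system
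$$S'=S-SS^\top(I+\varepsilon^2SS^\top)^{-2}S\,\Psi(\varepsilon S),\qquad \varepsilon'=-\varepsilon. \tag{12}$$
By (11), $S$ stays in a compact set of rank-$K$ matrices.

Let $f(S)=\frac14\|S^\top S-\Gamma^{-1}\|_F^2$. Then $S'=-\nabla f(S)\Gamma+O(\varepsilon)$. For large $\mu$, the function $F=f+\mu\varepsilon^2$ satisfies
$$F'\le-c\big(\|\nabla f\|^2+\varepsilon^2\big)\le-c'\|\nabla F\|\,\|(S',\varepsilon')\|.$$
A bounded curve along which a real-analytic function strictly decreases and satisfies this angle condition must converge (Absil et al., 2005, Theorem 2.2). The limit $(S_*,0)$ is an equilibrium with $S_*$ of rank $K$, so
$$S_*\Gamma=(S_*S_*^\top)^{-1}S_*.$$
Thus the row space of $S_*$ is $\Gamma$-invariant, and the eigenvalues of $(S_*S_*^\top)^{-1}$ are the eigenvalues $\theta_{i_1},\dots,\theta_{i_K}$ of $\Gamma$ on it.

Since $2tG\to S_*S_*^\top$, equation (5) gives (2) in the original time units. The nonzero singular values of $W_{\rm LS}$ are $\omega_j/(C+\omega_j^2)$, which gives the value of $\kappa$.

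### C.3 Almost every initialization

Call an equilibrium *bad* if these eigenvalues are not the $K$ smallest. Then $\Gamma$ has an eigenvector $e$ with $S_*e=0$ whose eigenvalue $\theta$ is less than $\theta_{i_K}$. Choose $u\neq0$ with $S_*S_*^\top u=u/\theta_{i_K}$. The direction $(ue^\top,0)$ is an eigenvector of the linearization of (12), with eigenvalue $1-\theta/\theta_{i_K}>0$.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each bad equilibrium has a neighborhood such that all forward orbits remaining in it lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the bad equilibria, and the flow maps are local diffeomorphisms. So the points $(S,\varepsilon)$ that converge to bad equilibria form a null set.

The limit $S_*=\lim\sqrt{2t}\,Q$ does not depend on $\varepsilon_0$. Let $\mathcal B$ be the set of initial $Q$ with bad limits. The diffeomorphism $(Q,\varepsilon)\mapsto(Q/\varepsilon,\varepsilon)$ maps $\mathcal B\times(0,\infty)$ into a null set. Hence $\mathcal B$ is null for every $\mathcal I$.

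### C.4 Every index set occurs

Take the equilibrium whose rows are $\theta_{i_j}^{-1/2}e_{i_j}^\top$. Its local stable manifold is tangent to the sum of the generalized eigenspaces with negative real part. The covector $d\varepsilon$ is a left eigenvector with eigenvalue $-1$, so it does not vanish on this tangent space. The stable manifold therefore contains points with $\varepsilon>0$ and $\operatorname{rank}S=K$. Setting $Q=\varepsilon S$ in (4) gives the required initialization. ∎

## D Proof of Theorem 3

Work in an ordered eigenbasis of $\Gamma$. It suffices to construct a smooth curve $\mathsf B_t\succ0$ and a rank-$K$ solution of
$$\dot Q=-\mathsf B(I+G)^{-2}(Q\Gamma+G\Theta_BQ) \tag{13}$$
with the required asymptotics. Indeed, by Lemma 1, the matrix with block rows $\mathsf B^{-1/2}[I,Q]$ and $[0,J]$ is then an aligned trajectory with $VV^\top=\mathsf B$.

For almost every initialization, the first $K$ columns of $Q$ are independent. Write $Q=\Omega T$, where $\Omega$ is orthogonal, $T_{ij}=0$ for $i>j$, and $T_{ii}\ne0$. Let $R$ be the upper-triangular Cholesky factor with $R^\top R=(I+TT^\top)^{-2}$. For a positive diagonal matrix $D_t$, choose
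$$\mathsf B=\Omega R^{-1}DR^{-\top}\Omega^\top.$$
Split $F=-R^{-1}DR\,TT^\top\Omega^\top\Theta_B\Omega$ into a skew-symmetric part $F_{\rm sk}$ and an upper-triangular part $F_{\rm up}$. Evolve
$$\dot\Omega=\Omega F_{\rm sk},\qquad \dot T=-R^{-1}DR\,T\Gamma+F_{\rm up}T.$$
Then $Q=\Omega T$ solves (13) and $T$ keeps its triangular form. Its diagonal obeys
$$\dot T_{ii}=\big(-D_{ii}\theta_i+(F_{\rm up})_{ii}\big)T_{ii}, \tag{14}$$
so $Q$ keeps rank $K$.

Begin with $D=I$. Then $\dot Q=-Q\Psi$, and $r=\|Q\|_F$ decays exponentially. Once $r$ is small, move $D$ smoothly along a segment to $\operatorname{diag}(\theta_1^{-\beta},\dots,\theta_K^{-\beta})$ and hold it there. For small $r$, both $R^{-1}DR-D$ and $F_{\rm up}$ are upper triangular and $O(r^2)$. Hence
$$\tfrac12\tfrac d{dt}r^2=-\operatorname{tr}(DT\Gamma T^\top)+O(r^4),$$
so the solution is global and $r$ continues to decay exponentially.

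Put $\Delta=\operatorname{diag}(\theta_1^{1-\beta},\dots,\theta_K^{1-\beta})$ and $\widetilde T=e^{t\Delta}T$. The diagonal of $\Delta$ is nondecreasing, so conjugation by $e^{t\Delta}$ enlarges no entry of an upper-triangular matrix. For large $t$ and $j\ge i$,
$$\tfrac d{dt}\widetilde T_{ij}=\theta_i^{-\beta}(\theta_i-\theta_j)\widetilde T_{ij}+O\big(r^2\|\widetilde T\|\big).$$
The leading coefficients are nonpositive, so Grönwall's inequality bounds $\widetilde T$. By (14), its diagonal entries have nonzero limits. Its $K$ singular values are therefore bounded above and below.

It follows that $s_j(Q)\asymp\exp(-\theta_j^{1-\beta}t)$, so $\rho=(\theta_K/\theta_1)^{1-\beta}$. Since $R\to I$, the distortion $\kappa$ equals the condition number of $D$, namely $(\theta_K/\theta_1)^\beta$. ∎

## E Proofs of the corollaries

### E.1 Corollary 1

Let a symmetric matrix $S$ have distinct eigenvalues $\eta_1<\dots<\eta_l$. Let a unit vector $v$ have a nonzero component $v_a$ in each eigenspace. The compression of $S$ to $v^\perp$ has characteristic polynomial
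$$\det(xI-S)\sum_a\frac{\|v_a\|^2}{x-\eta_a}.$$
So every multiplicity drops by one, and one simple eigenvalue appears in each gap $(\eta_a,\eta_{a+1})$.

For uniformly random $\mathcal I$, the active kernel almost surely arises from $\Theta_W$ by $p$ such steps. A repeated eigenvalue of $\Gamma$ is then an eigenvalue of $\Theta_W$ whose multiplicity has dropped by exactly $p$. It can be smallest after a step only if it was smallest before, since otherwise a new eigenvalue appears below it. Recall that $K\ge2$ and $K+p=P$. For almost every $\mathcal I$, we conclude that:

- $\theta_1=\theta_K$ if and only if $\gamma_1=\gamma_P$;
- $\kappa_*=1$ if and only if $\Theta_W$ has an eigenvalue of multiplicity at least $P$.

Parts 1 and 2 now follow from Theorems 2 and 1.

For part 3, Cauchy interlacing gives $\gamma_i\le\theta_i\le\gamma_{i+p}$ for every $\mathcal I$. If $P\le2C-4$, then $p\le K-2$, and simplicity of the spectrum gives
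$$\theta_{i+K-1}\ge\gamma_{i+K-1}>\gamma_{i+p}\ge\theta_i.$$
Thus $\kappa_*(\mathcal I_\infty)>1$, and Theorem 1 applies.

Suppose instead that $P\ge2C-3=2K-1$. Let $f_j$ be an ordered orthonormal eigenbasis of $\Theta_W$. For $j<K$, choose a unit vector $v_j\in\operatorname{span}(f_j,f_{K+j})$ with Rayleigh quotient $\gamma_K$. Let $\mathcal I$ be the orthogonal complement in $\mathcal W$ of
$$v_1,\dots,v_{K-1},\ f_K,\ f_{P+1},\dots,f_{n-C}.$$
These vectors diagonalize $\Gamma$, and $\theta_1=\dots=\theta_K=\gamma_K$. Theorem 2 supplies the initialization. ∎

### E.2 Corollary 2

Choose orthonormal $u_1,\dots,u_K\in\mathbf 1_N^\perp$, and put $v_j=C^{-1/2}\mathbf 1_C\otimes u_j\in\mathcal W$. The kernel
$$\Theta=I-\sum_{j=1}^K(1-a_j)v_jv_j^\top$$
is decoupled and invariant under permutations of the classes. Since $P=K$, the idle space is zero and every trajectory is aligned. Also $\theta_j=a_j$ for $j\le K$. Apply Theorems 1 and 2. ∎

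### E.3 Corollary 3

Almost surely $\Phi$ has rank $n-1$, so $H_0$ has a conditional density given $\Phi$. Theorem 2 gives $\kappa=\theta_K/\theta_1$ almost surely.

The matrix $\Phi E_W$ has independent standard Gaussian entries and is independent of $(\Phi E_B,U_0)$. Condition on this pair. The space
$$\{a\in\operatorname{row}(U_0):a^\top\Phi E_B=0\}$$
has dimension $p$. By rotational invariance, we may take it to be spanned by the first $p$ coordinate vectors. Then $\mathcal I$ is the span of the first $p$ rows of $\Phi E_W$. These rows vanish on $\mathcal I^\perp$, and the remaining $\nu$ rows are independent of $\mathcal I$. Hence $\Gamma$ is the stated Wishart matrix.

For part 1, put $\mu=(\sqrt\nu-\sqrt m)^2$ and $\sigma=(\sqrt\nu-\sqrt m)^{4/3}(m\nu)^{-1/6}$. By Feldheim and Sodin (2010, Theorem I.2.2), the variables $(\mu-\lambda_j)/\sigma$, $j\le K$, converge jointly to $y_1,\dots,y_K$. Since $\sigma/\mu\to0$, the claim follows.

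For part 2, $\nu-m=d-n+C$ is fixed. By Ramírez and Rider (2009, Theorem 1), $(m\lambda_1,\dots,m\lambda_K)$ converges in law to a vector whose entries are almost surely positive and strictly increasing. Take the ratio of the last entry to the first. ∎

## F Whitening versus orthogonal projection

For $\Theta=I$, we have $\Psi=I+Q^\top Q$, and (10) becomes $\dot Q=-G(I+G)^{-1}Q$. In the original time units,
$$\dot\omega_j=\frac{\omega_j}{n(C+\omega_j^2)},\qquad C\log\omega_j+\tfrac12\omega_j^2=\frac tn+\text{const}.$$
HPD instead obtain $\dot\omega_j=\omega_j/\big(N(C+\omega_j^2)^2\big)$. The proof of their Lemma 4 treats the projection of their Proposition 4 as self-adjoint, but that projection is oblique. Both equations give $\omega_1\to\infty$ and $\omega_K/\omega_1\to1$, so their qualitative conclusion is unaffected.

Their equation is the correct one if the gradient is projected orthogonally onto the constraint $ZZ^\top=I$. On this constraint, the negative gradient in (3) is $[F,-\widehat W^\top\widehat WZ]$, where $F=M(I+M^\top M)^{-2}$. The constraint gradients have the form $[0,\Lambda Z]$ with $\Lambda$ symmetric. Orthogonal projection in the space of weights $U$ therefore gives
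$$\dot X=[F,\ \Lambda_tZ]\,\Theta, \tag{15}$$
with the symmetric $\Lambda_t$ chosen to preserve $ZZ^\top=I$. For $\Theta=I$, we get $\Lambda_t=0$ and recover HPD's formula.

**Proposition 1 (Orthogonal Projection Also Fails Generically).** *If a solution of (15) has $\omega_1\to\infty$ and $\omega_K/\omega_1\to1$, then $\Xi=\Theta_B-\Theta_{BW}\Theta_W^{-1}\Theta_{BW}^\top$ is a multiple of the identity.*

*Proof.* Put $M_1=M-Z\Theta_W^{-1}\Theta_{BW}^\top$. Then $M_1-M$ is bounded, and (15) gives $\dot M_1=F\Xi$. By hypothesis, $M^\top M=\sigma^2(I+o(1))$ for some $\sigma(t)\to\infty$. Hence
$$M_1^\top M_1=\sigma^2(I+o(1)),\qquad \tfrac d{dt}M_1^\top M_1=2\sigma^{-2}(\Xi+o(1)).$$
The first expression diverges, so $\int^\infty\sigma^{-2}=\infty$. Integrating the second gives $M_1^\top M_1=(\Xi+o(1))\int^t2\sigma^{-2}$. Comparing the two expressions proves the claim. ∎
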